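# Safe Reinforcement Learning under Pathwise Constraints: Smoothness Determines the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Many safety requirements, such as a fuel tank or a dose limit, restrict the whole sequence of costs in an episode and must hold on every trajectory. When the costs are unknown, learning without violations is understood for constraints on single steps and for constraints in expectation. In both cases the regret after $K$ episodes is of order $\sqrt K$.

We determine the minimax rate for every convex pathwise constraint, in linear Markov decision processes (MDPs) with a zero-cost fallback action and star convex features. The rate is an explicit function of a modulus of smoothness of the constraint set. For a bound on the $\ell_p$ norm of the costs it is $\tilde\Theta(K^{\max\{1/2,\,2/(p+2)\}})$, with a phase transition at $p=2$. For a hard budget $\tau$ and large $K$ it is $\tilde\Theta(H^{7/3}(\sigma dK/\tau)^{2/3})$, where $H$ is the horizon, $d$ the feature dimension and $\sigma$ the noise level. Our algorithm, PSLUCB, makes no violation with high probability. Our lower bounds also hold when violations are allowed and merely counted.

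## 1 Introduction

An agent that learns on a physical or clinical system must respect its safety limits during learning, although it does not yet know what its actions cost. Amani, Thrampoulidis and Yang [3] showed that this is possible in linear MDPs when the cost of each single step must stay below a threshold. Their algorithm makes no violation and has regret of order $\sqrt K$, as in unconstrained reinforcement learning (RL). The same rate is attainable when the expected total cost is constrained [10, 11]. These results suggest that, given a safe fallback and some convexity, safety does not change the rate of learning.

Many real limits are of neither kind. A vehicle must not run out of fuel on any trip, and a motor must not overheat in any run. Such requirements couple the steps of an episode, and they must hold on every trajectory. We call them *pathwise* constraints.

In this paper, we show that pathwise safety can change the rate of learning, and we determine by how much. Let $\rho(t)$ be the largest relative amount by which a safe sequence of costs can overshoot the constraint when one more cost of size $t$ is appended, and let $\bar\rho=\min\{\rho,1\}$. For every convex pathwise constraint, the minimax regret grows with $K$ as $\tilde\Theta(\sqrt K+\Psi)$, where

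$$\Psi:=\max_{0<t\le 1/2}\ \min\Big\{K\bar\rho(t),\ \frac{\sigma d\sqrt{K\bar\rho(t)}}{t}\Big\}. \tag{1}$$

In particular, $\Psi=O(\sqrt K)$ exactly when $\rho(t)=O(t^2)$. Instantaneous limits and energy limits have rate $\sqrt K$. Budgets and sliding-window budgets have rate $K^{2/3}$. Every exponent in between also occurs.

The slowdown has a simple cause. Suppose that with probability $q$ an episode reaches a situation where a nearly free action earns a large reward. After $K$ episodes, the cost of this action is known to within $w\approx1/\sqrt{qK}$. Under an instantaneous limit, this uncertainty matters only when the situation arises. Under a budget, the agent must hold back $w$ before it knows whether the situation will arise, so it pays $w$ in every episode. Its alternative is to give up the reward and lose $q$ per episode. For $q=K^{-1/3}$, both choices lose $K^{2/3}$ in total.

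Our main technical contributions are 1) an online scaling lemma, which shows how a fixed reserve and a penalty *quadratic* in the uncertainty absorb estimation errors under any convex constraint; and 2) a construction that turns the geometry of any such constraint into a matching hard instance with two states. See Sections 3 and 4.

**Notation.** We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$ and $\|v\|_A=\sqrt{v^\top Av}$. With $m$ kinds of cost, cost sequences lie in $\mathcal X=(\mathbb R^m)^H$. For $x\in\mathcal X$, the prefix $x_{\le h}$ is $x$ with all blocks after the $h$-th set to zero. For $y\in\mathbb R^m$, the sequence $E_hy$ has $y$ in block $h$ and zeros elsewhere. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors, and $C,c>0$ denote absolute constants.

### 1.1 Problem formulation

**Finite-horizon Markov decision process.** The MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, initial distribution $\mathbb P_0$, transitions $\mathbb P_h$, mean rewards $r_h(s,a)\in[0,1]$ and costs $c_h(s,a)\in[-1,1]^m$. The last four are unknown. We take $\mathcal S$ countable to avoid measurability issues; its size appears in no bound.

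At step $h$ of episode $k$, the agent sees $s_h^k$ and plays $a_h^k$. It observes a reward in $[0,1]$ and the next state, whose joint law depends only on $(h,s_h^k,a_h^k)$. It also observes a noisy measurement $z_h^k$ of $c_h(s_h^k,a_h^k)$.

**Safety constraint.** A set $\mathcal C\subsetneq\mathcal X$ is given. An episode is safe if

$$\big(c_1(s_1,a_1),\dots,c_H(s_H,a_H)\big)\in\mathcal C .$$

We call $\mathcal C$ a *convex pathwise constraint* if it is closed and convex, has $0$ in its interior, and contains all prefixes of its elements. The last condition says that an episode that is safe at its end was safe at all earlier times. We assume these properties throughout.

**Goal.** A policy $\pi$ maps each state sequence $s_{1:h}$ to an action. Its value $V^\pi$ is its expected total reward. It is *safe* if its episode is safe with probability one. Let $V^*$ be the supremum of $V^\pi$ over safe policies. Before each episode, the learner chooses a policy $\pi_k$, possibly at random. Its regret is

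$$R_K=\sum_{k=1}^K\big(V^*-V^{\pi_k}\big),$$

and $N_K$ denotes the number of unsafe episodes. The goal is to keep $R_K$ small while $N_K=0$ with high probability.

**Linear function approximation.** We use the model of [3, 8].

**Assumption 1 (Linear MDP).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that

$$\mathbb P_h(s'|s,a)=\langle\mu_h(s'),\phi(s,a)\rangle,\qquad r_h=\langle\theta_h,\phi\rangle,\qquad c_{h,i}=\langle\gamma_{h,i},\phi\rangle$$

for all $h\in[H]$ and $i\in[m]$. The vectors $\theta_h$, $\gamma_{h,i}$ and $\sum_{s'}|\mu_h(s')|$ (absolute values taken entrywise) have Euclidean norm at most $\sqrt d$.

### 1.2 Related works

**Instantaneous constraints:** The closest work is [3], which builds on safe linear bandits [2, 14]. We take from it the fallback action, star convexity, and the idea of proving optimism by scaling an optimal action toward the fallback. Roknilamouki et al. [15] repair a covering argument in [3] and treat certain feature sets that are not star convex. Shi et al. [16] study unsafe states in linear mixture MDPs. In these papers each constraint involves a single step, and the regret in the MDP results is of order $\sqrt K$.

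**Constraints in expectation:** Zero violation and $\sqrt K$ regret are known for a constraint on the expected total cost, both in tabular MDPs [11] and in linear MDPs [10]. An individual trajectory may still exceed the budget.

**Almost sure constraints:** McMahan and Zhu [12] study budgets that hold at all times almost surely, in tabular MDPs with observed costs. They give hardness results, reductions to unconstrained RL and approximation schemes. Related formulations appear in [5, 17]. Hosseini et al. [7] study linear bandits under known sliding-window constraints. To our knowledge, no zero-violation regret bound was known for a general pathwise constraint, or for a hard budget, when the costs must be learned from noisy measurements.

**Tools:** Our modulus $\rho$ is a finite-horizon analogue of the modulus of asymptotic uniform smoothness of a Banach space [9, 13]. We also use rare updates [1], policy replay [19, 21], domination of the transitions by a single measure, as in work on coverability [20], and the hypercube method for linear bandit lower bounds (see [6]).

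## 2 Path-Safe Linear UCB

This section presents *Path-Safe Linear UCB* (PSLUCB), summarized in Algorithm 1. Like [3], it needs an action that is safe from the start.

**Assumption 2 (Fallback action).** Each state $s$ has a known action $a_0(s)$ with $c_h(s,a_0(s))=0$ for all $h$.

Section 5 allows known nonzero fallback costs.

**Notations.** Let $\psi(s,a)=\phi(s,a)-\phi(s,a_0(s))$, so that $c_{h,i}=\langle\gamma_{h,i},\psi\rangle$, and let $\psi_h^k=\psi(s_h^k,a_h^k)$. Given a noise level $\sigma\in(0,2]$ and a confidence level $\delta\in(0,1)$, put

$$\iota=\log\frac{48\,mdHK^2}{\sigma^2\delta},\qquad \beta=3\sigma\sqrt{d\iota},\qquad \xi=\frac{\sigma^2}{12\beta HK}.$$

For each $s$, fix a set $\mathcal G(s)$ of at most $(5/\xi)^d$ actions that contains $a_0(s)$ and whose features form a $\xi$-net of $\mathcal D(s)=\{\phi(s,a):a\in\mathcal A\}$.

> **Algorithm 1: PSLUCB.** Input: $\mathcal C,\phi,a_0,K,\sigma,\delta$ and a bonus weight $\kappa$.
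>
> Repeat the following *epoch* until $K$ episodes have been played.
> 1. Compute $B_h,\hat c_h,w_h$ from all past episodes, as in (2). Keep them fixed during the epoch.
> 2. Start a fresh copy of Algorithm 2 (Appendix B), restricted to certified policies and using the bonus (3).
> 3. Play its policies until the sum of $\sum_h\|\psi_h^k\|^2_{B_h^{-1}}$ over the episodes $k$ of this epoch reaches $1$.

### 2.1 Overview

The costs are estimated by ridge regression, with sums over past episodes:

$$B_h=\sigma^2I+\sum_k\psi_h^k\psi_h^{k\top},\qquad \hat c_{h,i}(s,a)=\psi(s,a)^\top B_h^{-1}\sum_k\psi_h^kz_{h,i}^k,\qquad w_h(s,a)=\beta\|\psi(s,a)\|_{B_h^{-1}}. \tag{2}$$

Let $\mathcal E$ be the event that $\|\hat c_h(s,a)-c_h(s,a)\|_\infty\le w_h(s,a)$ for all $(h,s,a)$ in all epochs.

The *box* of a history $(s_1,a_1,\dots,s_h,a_h)$ is the set of $x\in\mathcal X$ with $\|x_j-\hat c_j(s_j,a_j)\|_\infty\le w_j(s_j,a_j)$ for $j\le h$ and $x_j=0$ for $j>h$. The history is *certified* if each $a_j\in\mathcal G(s_j)$ and its box lies in $\mathcal C$. A policy is certified if it produces certified histories on every state sequence.

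The fallback has $\hat c_h=0$ and $w_h=0$. A certified history can therefore be continued whatever the next state is. On $\mathcal E$, the true cost sequence lies in the box, which proves the following.

**Proposition 1.** On $\mathcal E$, every certified policy is safe.

To encourage exploration of the costs, a complete trajectory receives the bonus

$$G=\min\Big\{H,\ \kappa\sum_{h=1}^Hw_h(s_h,a_h)^2\Big\}. \tag{3}$$

This bonus is quadratic in the widths, whereas that of [3] is linear.

Within an epoch, it remains to maximize $J(\pi)=V^\pi+\mathbb E^\pi G$ over certified policies. Let $J^*$ be the supremum. The value functions of this problem depend on the history, so the covering argument of [8] does not apply. Algorithm 2 avoids it by replaying earlier policies to obtain independent data for each step.

## 3 Theoretical guarantees of PSLUCB

Two more assumptions are taken from [3].

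**Assumption 3 (Noise).** Given the past, including $a_h^k$, each coordinate of $z_h^k-c_h(s_h^k,a_h^k)$ is zero-mean and $\sigma$-sub-Gaussian.

**Assumption 4 (Star convexity).** If $u\in\mathcal D(s)$ and $\alpha\in[0,1]$, then $\alpha u+(1-\alpha)\phi(s,a_0(s))\in\mathcal D(s)$.

Let $\|x\|_{\mathcal C}=\inf\{\lambda>0:x\in\lambda\mathcal C\}$ be the gauge of $\mathcal C$. It is continuous, positively homogeneous and subadditive, and $x\in\mathcal C$ if and only if $\|x\|_{\mathcal C}\le1$.

**Definition 1 (Modulus of smoothness).** For $t\ge0$,

$$\rho(t)=\max\Big\{\big(\|x+tE_hy\|_{\mathcal C}-1\big)_+\ :\ h\in[H],\ x\in\mathcal C,\ x=x_{\le h-1},\ \|x\|_\infty\le1,\ \|y\|_\infty\le1\Big\}.$$

The *margin* $\Delta$ is given by $1/\Delta=\max\{\|E_hy\|_{\mathcal C}:h\in[H],\|y\|_\infty\le1\}$.

Taking $x=0$, and using subadditivity, gives

$$t/\Delta-1\le\rho(t)\le t/\Delta. \tag{4}$$

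Recall $\Psi$ from (1), and let $\Psi_+=\Psi+2\sigma d\sqrt K+1$.

**Theorem 1 (Regret of PSLUCB).** Let Assumptions 1–4 hold. For either choice of $\kappa$ below, with probability at least $1-\delta$, all policies played by PSLUCB are safe and the stated bound holds.

(a) If $\kappa=8H^2\Psi_+/(\sigma d)^2$, then
$$R_K\le C\iota^2\big(H^3\Psi+d^2H^4\sqrt K\big).$$

(b) If $\kappa=36H^{4/3}\big(K/(\sigma^2d^2\Delta)\big)^{2/3}$, then
$$R_K\le C\iota^2\big(H^{7/3}(\sigma dK/\Delta)^{2/3}+d^2H^4\sqrt K\big).$$

Part (a) adapts to the shape of $\mathcal C$. Part (b) uses only its margin and has the best possible dependence on $H$ in its first term. In both parts, the second term is the cost of learning the dynamics and does not depend on $\mathcal C$.

### 3.1 Proof sketch of Theorem 1

We need a certified policy that imitates a near-optimal safe policy. In [3], each action is scaled by a factor that depends only on its own uncertainty. This fails here, because earlier steps may have used up all the room in the constraint. We instead hold back a small reserve from the start. Whenever uncertainty is met, we also shrink the current action and all later ones.

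**Lemma 1 (Online scaling).** Suppose that

$$\rho(t)\le\eta\,(1+t^2/\varepsilon^2)\quad\text{for all }t\ge0. \tag{5}$$

Let $x\in\mathcal C$ with $\|x\|_\infty\le1$, and let $1\ge\alpha_0\ge\dots\ge\alpha_H\ge0$. If $\|v_h\|_\infty^2\le\varepsilon^2(\alpha_{h-1}-\alpha_h)$ for all $h$, then

$$\big\|(\alpha_hx_h+v_h)_{h\in[H]}\big\|_{\mathcal C}\le\alpha_0+(H+1)\eta.$$

*Proof.* Put $\ell_h=\alpha_{h-1}-\alpha_h$. If $\ell_h=0$ then $v_h=0$. Summation by parts gives

$$(\alpha_hx_h+v_h)_h=\alpha_Hx+\sum_{h:\ell_h>0}\ell_h\big(x_{\le h-1}+E_hv_h/\ell_h\big). \tag{6}$$

Each $x_{\le h-1}$ lies in $\mathcal C$, and $\|v_h/\ell_h\|_\infty\le\varepsilon/\sqrt{\ell_h}$. By (5), the gauge of the right side is at most

$$\alpha_H+\sum_{h:\ell_h>0}\ell_h\big(1+\eta+\eta/\ell_h\big)\le\alpha_0+\eta+H\eta.\qquad\blacksquare$$

Thus a reserve of order $\eta$ makes an error $v$ cost only $v^2/\varepsilon^2$. The squared widths sum to about $\sigma^2d^2$ over all episodes. Ignoring $H$, the total loss is therefore $K\eta+\sigma^2d^2/\varepsilon^2$. Balancing the two terms subject to (5) leads to (1).

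**Lemma 2 (Optimism under a pathwise constraint).** On $\mathcal E$, every epoch satisfies $V^*\le J^*+\omega/K$, where

$$\omega=10H^3\Psi_+\ \text{ in case (a)},\qquad\omega=H^{7/3}(\sigma dK/\Delta)^{2/3}+H\ \text{ in case (b)}.$$

The last ingredient is a guarantee for the subroutine.

**Proposition 2.** Fix the certified histories and a bonus $G$ with values in $[0,H]$. Algorithm 2 plays only certified policies. With probability at least $1-\delta/(3K)$, for all $n\le K$,

$$\sum_{k\le n}\big(J^*-J(\pi_k)\big)\le C\sqrt{d^3H^7\iota^3n}.$$

Summing over the $O(dH\iota)$ epochs gives Theorem 1. The full proofs are in Appendices A and B.

## 4 Matching lower bounds

An *instance* is an MDP satisfying Assumptions 1–4, with its feature map known to the learner. Let

$$\chi=\max\Big\{1,\ \max\{\|E_hx_h\|_{\mathcal C}:h\in[H],\ x\in\mathcal C,\ \|x\|_\infty\le1\}\Big\}.$$

This constant depends only on $\mathcal C$ and is at most $\max\{1,1/\Delta\}$. It is at most $2$ if $\mathcal C=-\mathcal C$, and it equals $1$ for $\ell_p$ balls.

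**Theorem 2 (Every constraint).** Let $d\ge4$. For every convex pathwise constraint and every learner, there is an instance with two states on which

$$\mathbb E[R_K+N_K]\ge\frac{\Psi}{100\chi}.$$

If the learner has $\Pr(N_K>0)\le1/10$ on this instance, then also $R_K\ge\Psi/(256\chi)-2$ with probability at least $1/8$.

So regret of smaller order than $\Psi/\chi$ can be bought only with order $\Psi/\chi$ unsafe episodes.

**Theorem 3 (Budgets).** Let $d\ge4$, $H\ge3$, $m=1$, $0<\tau\le1/4$ and $\mathcal C=\{x:\sum_{j\le h}x_j\le\tau\text{ for all }h\}$. For every learner, there is an instance with three states and nonnegative costs on which

$$\mathbb E[R_K+HN_K]\ge c\,\min\big\{HK,\ H^{7/3}(\sigma dK/\tau)^{2/3}\big\}.$$

Both theorems are proved in Appendix C. Let $R_K^*$ be the least worst-case expected regret among learners with $\Pr(N_K>0)\le1/K$ on every instance.

**Corollary 1 (Minimax regret).** Fix $d\ge4$, $H$, $m$, $\sigma$ and any convex pathwise constraint. As $K\to\infty$,

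$$R_K^*=\tilde\Theta\big(\sqrt K+\Psi\big).$$

For the budget of Theorem 3, once $K$ exceeds a polynomial in $d,H,\sigma/\tau$ and $\tau/\sigma$,

$$R_K^*=\tilde\Theta\big(H^{7/3}(\sigma dK/\tau)^{2/3}\big),$$

where only absolute constants and logarithms are hidden.

*Proof.* The upper bounds are Theorem 1 with $\delta=1/K$; a budget has $\Delta=\tau$. The lower bounds follow from Theorems 2 and 3, because $\mathbb EN_K\le1$. For the term $\sqrt K$, take zero costs and let the actions be mixtures of two Bernoulli arms. A learner for this problem can be simulated on a two-armed bandit, where regret $\Omega(\sqrt K)$ is unavoidable [4]. $\blacksquare$

Together with Theorem 1(b), this shows that for large $K$ a budget is, up to logarithms, the hardest convex pathwise constraint with a given margin.

## 5 Extensions

**Randomized policy selection.** As in [3], star convexity can be dropped if the cost at each step is averaged over the agent's randomization at that step. Treat each finitely supported distribution over $\mathcal A$ as an action whose feature is the mean feature. The new feature sets are convex, and Assumptions 1 and 2 still hold. By Hoeffding's lemma, the cost noise is $\sqrt{1+\sigma^2}$-sub-Gaussian. For $\sigma\le1$, Theorem 1 therefore applies to arbitrary action sets, with this noise level.

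**State-dependent limits.** The proof of Theorem 1 treats one state sequence at a time. It therefore allows constraint sets $\mathcal C(s_{1:H})$, provided that the membership of a vector supported on the first $h$ steps depends only on $s_{1:h}$. One replaces $\rho$ and $1/\Delta$ by their suprema over state sequences, which we assume finite.

Known fallback costs $\tau_h(s)$ can then be subtracted from the measurements. The constraint of [3] becomes $x_h\le\tau-\tau_h(s_h)$, for which $\rho(t)=(t/\Delta-1)_+$ with $\Delta=\inf_{h,s}(\tau-\tau_h(s))$. This gives $\Psi\le\sigma d\sqrt K/(2\Delta)$ and recovers their dependence on $K$ and $\Delta$. For this special case, the bound of [15] is better in $H$ and in the additive term.

## 6 Examples

The following table gives the minimax rate for common constraints. We take $m=1$, $H\ge2$ and $\tau\le1/4$. Conditions involving $h$ are imposed for all $h$.

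| Constraint | Definition | $\rho(t)$ | Rate in $K$ |
|---|---|---|---|
| Instantaneous limit | $x_h\le\tau$ | $(t/\tau-1)_+$ | $K^{1/2}$ |
| Decaying load, $0<\vartheta<1$ | $\sum_{j\le h}\vartheta^{h-j}x_j\le\tau$ | $(t/\tau-1+\vartheta)_+$ | $K^{1/2}$ |
| $\ell_p$ ball, $2\le p<\infty$ | $\lVert x\rVert_p\le\tau$ | $(1+(t/\tau)^p)^{1/p}-1$ | $K^{1/2}$ |
| $\ell_p$ ball, $1\le p<2$ | $\lVert x\rVert_p\le\tau$ | $(1+(t/\tau)^p)^{1/p}-1$ | $K^{2/(p+2)}$ |
| Window of length $n\ge2$ | $\sum_{h-n<j\le h}\lvert x_j\rvert\le\tau$ | $t/\tau$ | $K^{2/3}$ |
| Budget | $\sum_{j\le h}x_j\le\tau$ | $t/\tau$ | $K^{2/3}$ |

**The phase transition.** For the $\ell_p$ ball, put $u=t/\tau$ and $\nu=\sigma^2d^2/(\tau^2K)$, and suppose $\nu\le1$. Then $\Psi/K=\max_u\min\{\bar\rho,\sqrt{\nu\bar\rho}/u\}$.

For $p\le2$, we have $\rho\le u^p$ always and $\rho\ge(\sqrt2-1)u^p$ for $u\le1$. The two terms balance at $u=\nu^{1/(p+2)}$. For $p\ge2$, we have $\rho\le u^2/2$ always and $\rho\ge1$ at $u=2$. Hence, up to absolute constants,

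$$\Psi\asymp\begin{cases}K^{2/(p+2)}(\sigma d/\tau)^{2p/(p+2)},&1\le p\le2,\\ \sigma d\sqrt K/\tau,&2\le p\le\infty.\end{cases}$$

Since $\chi=1$, Theorems 1(a) and 2 match in $K$, $d$, $\sigma$ and $\tau$, apart from logarithms and the additive term.

**When the rate is $\sqrt K$.** If $\rho(t)=O(t^2)$, then (1) gives $\Psi=O(\sqrt K)$. Conversely, $\liminf_K\Psi/\sqrt K\ge\sigma d\sqrt{\bar\rho(t)}/t$ for each fixed $t\le1/2$. So $\Psi=O(\sqrt K)$ forces $\rho(t)=O(t^2)$.

**A dichotomy for polyhedra.** If $\mathcal C$ is a polyhedron, then $\rho$ is a maximum of finitely many affine functions, and $\rho(0)=0$. Near zero it either vanishes or is linear. The minimax rate is therefore either $K^{1/2}$ or $K^{2/3}$.

## 7 Conclusion

We determined the minimax rate of safe RL in linear MDPs for every convex pathwise constraint. The familiar $\sqrt K$ rate comes from the smoothness of the constraint, and it fails for something as common as a hard budget.

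Several questions remain open. For general constraints, our bounds differ by a factor $\chi H^3$, and the additive term is not optimized. We use a fixed initial distribution, whereas [3] allows arbitrary initial states. Finally, planning in PSLUCB can take exponential time in general, although it is polynomial for $\ell_p$ constraints and finite star convex sets (Appendix D).

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] S. Amani, M. Alizadeh, C. Thrampoulidis. Linear stochastic bandits under safety constraints. NeurIPS, 2019.

[3] S. Amani, C. Thrampoulidis, L. F. Yang. Safe reinforcement learning with linear function approximation. ICML, 2021. arXiv:2106.06239.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[5] A. Castellano et al. Reinforcement learning with almost sure constraints. L4DC, 2022.

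[6] T. Lattimore, C. Szepesvári. *Bandit Algorithms*, Chapter 24. Cambridge University Press, 2020.

[7] S. M. H. Hosseini, Y. Abbasi-Yadkori, S. Vakili. Linear bandits under exact sliding-window constraints. arXiv:2610.08745, 2026.

[8] C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

[9] W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman. Almost Fréchet differentiability of Lipschitz mappings between infinite-dimensional Banach spaces. Proc. London Math. Soc., 2002.

[10] T. Kitamura et al. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. arXiv:2502.10138, 2025.

[11] T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. NeurIPS, 2021.

[12] J. McMahan, X. Zhu. Anytime-constrained reinforcement learning. AISTATS, 2024.

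[13] V. D. Milman. Geometric theory of Banach spaces, Part II. Russian Math. Surveys, 1971.

[14] A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang. Stochastic bandits with linear constraints. AISTATS, 2021.

[15] A. Roknilamouki, A. Ghosh, M. Shi, F. Nourzad, E. Ekici, N. B. Shroff. Provably efficient RL for linear MDPs under instantaneous safety constraints in non-convex feature spaces. ICML, 2025.

[16] M. Shi, Y. Liang, N. Shroff. A near-optimal algorithm for safe reinforcement learning under instantaneous hard constraints. ICML, 2023.

[17] A. Sootla et al. Sauté RL: Almost surely safe reinforcement learning using state augmentation. ICML, 2022.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[19] Y. Wang, Q. Liu, Y. Bai, C. Jin. Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. COLT, 2023.

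[20] T. Xie, D. J. Foster, Y. Bai, N. Jiang, S. M. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

[21] A. Zanette, M. J. Wainwright. Stabilizing Q-learning with linear architectures for provably efficient learning. ICML, 2022.

## A PSLUCB proofs

### A.1 Standard tools

**Confidence sets.** Let $\hat\gamma_{h,i}$ be the ridge estimate in (2). By Theorem 2 of [1], with probability at least $1-\delta'$, at all times

$$\|\hat\gamma_{h,i}-\gamma_{h,i}\|_{B_h}\le\sigma\sqrt{2\log(1/\delta')+\log\det(B_h/\sigma^2)}+\sigma\sqrt d .$$

Take $\delta'=\delta/(3mH)$. Since $\|\psi\|_2\le2$, we have $\log\det(B_h/\sigma^2)\le d\log(1+4K/\sigma^2)\le d\iota$. The right side is then at most $\beta$, and so $\Pr(\mathcal E)\ge1-\delta/3$.

**Number of epochs.** For positive definite $B$,

$$\det\Big(B+\sum_ku_ku_k^\top\Big)\ge\det(B)\Big(1+\sum_k\|u_k\|^2_{B^{-1}}\Big).$$

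Each completed epoch therefore at least doubles $\prod_h\det B_h$. There are at most $1+dH\iota/\log2\le3dH\iota$ epochs.

**Lemma 3.** Let $X_k$ be adapted $n\times n$ matrices with $0\preceq X_k\preceq I$ and conditional means $M_k$. Each of the following holds for all $l$ simultaneously, with probability at least $1-ne^{-\iota}$:

$$\sum_{k\le l}X_k\preceq2\sum_{k\le l}M_k+\iota I,\qquad\qquad\sum_{k\le l}X_k\succeq\frac12\sum_{k\le l}M_k-\iota I .$$

*Proof.* We have $e^{X_k}\preceq I+2X_k$ and $e^{-X_k}\preceq I-X_k/2$. Conditionally on the past, this gives $\log\mathbb Ee^{X_k}\preceq2M_k$ and $\log\mathbb Ee^{-X_k}\preceq-M_k/2$.

Corollary 3.3 of [18] states that $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}\exp(A+\log\mathbb Ee^X)$ for fixed symmetric $A$ and random symmetric $X$. Hence $\operatorname{tr}\exp\sum_{k\le l}(X_k-2M_k)$ and $\operatorname{tr}\exp\sum_{k\le l}(M_k/2-X_k)$ are nonnegative supermartingales starting at $n$. Apply Ville's inequality. $\blacksquare$

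### A.2 Proof of Lemma 2

Fix an epoch and a safe policy $\pi$. On state sequences that have probability zero under $\pi$, redefine $\pi$ to play the fallback. This leaves its value unchanged. Since $\mathcal C$ is closed under prefixes, the cost sequence of $\pi$ now lies in $\mathcal C$ on *every* state sequence.

Along a state sequence, write

$$a_h^*=\pi(s_{1:h}),\qquad x_h=c_h(s_h,a_h^*),\qquad w_h^*=w_h(s_h,a_h^*).$$

Below we choose factors $\alpha_h\in[0,1]$ that depend only on $s_{1:h}$. They define a policy $\tilde\pi$ as follows. If $\alpha_h=0$, it plays $a_h=a_0(s_h)$. Otherwise it plays an action $a_h\in\mathcal G(s_h)$ with

$$\|\psi(s_h,a_h)-\alpha_h\psi(s_h,a_h^*)\|_2\le\xi,$$

which exists by Assumption 4. Write $\tilde w_h=w_h(s_h,a_h)$ and $\zeta=3\beta\xi/\sigma=\sigma/(4HK)$.

**The box of $\tilde\pi$.** The width and each cost coordinate are $(\beta/\sigma)$-Lipschitz functions of $\psi$. Therefore

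$$|\tilde w_h-\alpha_hw_h^*|\le\zeta/3,\qquad\|c_h(s_h,a_h)-\alpha_hx_h\|_\infty\le\zeta/3. \tag{7}$$

On $\mathcal E$, block $h$ of any point in the box is within $2\tilde w_h$ of the true cost. So every point of the box has the form $(\alpha_hx_h+v_h)_h$, with

$$\|v_h\|_\infty\le2\alpha_hw_h^*+\zeta,\qquad\text{and } v_h=0\text{ if }\alpha_h=0. \tag{8}$$

**The value of $\tilde\pi$.** Let $U_h(s_{1:h})\in[0,H-h+1]$ be the expected remaining reward of $\pi$ from $s_{1:h}$, with $U_{H+1}=0$. Consider

$$Q(a)=r_h(s_h,a)+\sum_{s'}\mathbb P_h(s'|s_h,a)\,U_{h+1}(s_{1:h},s').$$

This function is nonnegative and satisfies $Q(a_h^*)=U_h$. It is linear in $\phi(s_h,a)$, with a coefficient vector of norm at most $H\sqrt d$. Hence

$$Q(a_h)\ge\alpha_hU_h-H\sqrt d\,\xi\ge U_h-H(1-\alpha_h)-1/K.$$

Under $\tilde\pi$, the process $U_h+\sum_{j<h}\big(r_j(s_j,a_j)+H(1-\alpha_j)+1/K\big)$ is therefore a submartingale with respect to the states. For any stopping time $T\le H+1$, optional stopping gives

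$$V^\pi\le V^{\tilde\pi}+\mathbb E^{\tilde\pi}\Big[H\sum_{h<T}(1-\alpha_h)+(H-T+1)\Big]+\frac HK. \tag{9}$$

**Case (a).** Put $\eta=2\Psi_+/K$ and $\varepsilon^2=\sigma^2d^2/\Psi_+$. Then $\kappa=8H^2/\varepsilon^2$ and $\omega/K=5H^3\eta$. If $(H+2)\eta\ge1$, then $\omega/K\ge H$ and there is nothing to prove. Assume otherwise; in particular $\Psi_+<K$.

We first verify (5). Let $t_0=\sigma d\sqrt K/\Psi_+\le1/2$, so that $\eta/\varepsilon^2=2/t_0^2$. For $t<t_0$, definition (1) gives

$$\bar\rho(t)\le\max\{\Psi_+/K,\ t^2/t_0^2\}<1.$$

So $\rho(t)=\bar\rho(t)$, and (5) holds for these $t$. Letting $t\uparrow t_0$ in (4) gives $t_0\le2\Delta$. For $t\ge t_0$ we then have $\rho(t)\le2t/t_0\le2t^2/t_0^2$, which completes (5).

Let $\alpha_0=1-(H+2)\eta$. If $\alpha_{h-1}\le\zeta^2/\varepsilon^2$, set $\alpha_h=0$. Otherwise, let $\alpha_h\in(0,\alpha_{h-1})$ solve

$$\alpha_{h-1}-\alpha_h=(2\alpha_hw_h^*+\zeta)^2/\varepsilon^2 .$$

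A solution exists by the intermediate value theorem. By (8) and Lemma 1, every point of the box has gauge at most $1-\eta$. Thus $\tilde\pi$ is certified.

By (7), both branches of the definition satisfy $\alpha_{h-1}-\alpha_h\le8(\tilde w_h^2+\zeta^2)/\varepsilon^2$. Also $8H\zeta^2/\varepsilon^2\le\eta$. With $Z_h=\kappa\sum_{j\le h}\tilde w_j^2$, this gives

$$1-\alpha_h\le(H+3)\eta+Z_h/H^2.$$

Let $T$ be the first $h$ with $Z_h\ge H$, or $H+1$ if there is none. We claim that

$$\sum_{h<T}Z_h/H+(H-T+1)\le G.$$

If $T\le H$, the left side is at most $(T-1)+(H-T+1)=H=G$. If $T=H+1$, it is at most $Z_H=G$. Since $1/K\le\eta$, inequality (9) now gives

$$V^\pi\le J(\tilde\pi)+H^2(H+3)\eta+H/K\le J^*+5H^3\eta.$$

**Case (b).** Put $\eta=\big(H\sigma^2d^2/(K\Delta^2)\big)^{1/3}$. Then $\kappa=36H^2/(\eta\Delta)^2$ and $\omega/K=H^2\eta+H/K$. We may assume $\eta<1$. Then $\eta\Delta=\sigma d\sqrt{H/(K\eta)}\ge\sigma/K$, so $H\zeta\le\eta\Delta/4$.

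Let $\alpha_0=1-\eta$. Let $\alpha_h$ be the largest number in $[0,\alpha_{h-1}]$ with $\sum_{j\le h}\alpha_jw_j^*\le\eta\Delta/4$. By (6) with $v=0$, the sequence $(\alpha_hx_h)_h$ has gauge at most $\alpha_0$. By (8),

$$\|v\|_{\mathcal C}\le\sum_h\|v_h\|_\infty/\Delta\le3\eta/4.$$

So every point of the box has gauge at most $1-\eta/4$, and $\tilde\pi$ is certified.

Let $T$ be the first $h$ with $\alpha_h<\alpha_0$, or $H+1$ if there is none. If $T\le H$, then $\sum_{j\le T}\alpha_jw_j^*=\eta\Delta/4$, and (7) gives $\sum_j\tilde w_j\ge\eta\Delta/6$. By Cauchy–Schwarz, $\kappa\sum_j\tilde w_j^2\ge H$, so $G=H$. Thus $H-T+1\le G$ in all cases, and (9) gives

$$V^\pi\le J^*+H^2\eta+H/K.$$

In both cases, taking the supremum over safe $\pi$ proves the lemma. $\blacksquare$

### A.3 Proof of Theorem 1

Let $G_k$ be the realized bonus of episode $k$, and let $\bar G_k$ be its conditional mean at the start of that episode. Each of the following events has probability at least $1-\delta/3$:

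- the event $\mathcal E$;
- the conclusion of Proposition 2 in all epochs, applied conditionally on the start of each epoch;
- the inequality $\sum_k\bar G_k\le2\sum_kG_k+2H\iota$, by Lemma 3 applied to $G_k/H$.

Proposition 2 is uniform in $n$, so it applies at the random length of each epoch. Work on the intersection of these events. Safety follows from Proposition 1. By Lemma 2,

$$R_K\le\omega+\sum_{\text{epochs}}\ \sum_{k\in\text{epoch}}\big(J^*-J(\pi_k)\big)+\sum_k\bar G_k,$$

where $J$ and $J^*$ are those of the epoch.

There are at most $3dH\iota$ epochs, of total length $K$. By Proposition 2 and Cauchy–Schwarz, the double sum is at most $Cd^2H^4\iota^2\sqrt K$.

By the stopping rule, the bonuses of all but the last episode of an epoch sum to at most $\kappa\beta^2$. The last bonus is at most $H$. Hence $\sum_kG_k\le3dH\iota\,(9\kappa\sigma^2d\iota+H)$, and

$$R_K\le\omega+C\iota^2\big(\kappa\sigma^2d^2H+d^2H^4\sqrt K\big).$$

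The quantity $\kappa\sigma^2d^2H$ equals $8H^3\Psi_+$ in case (a) and $36H^{7/3}(\sigma dK/\Delta)^{2/3}$ in case (b). Since $\sigma\le2$, both bounds follow. $\blacksquare$

## B The subroutine and the proof of Proposition 2

We write $\mathfrak h$ for a history and $\phi(\mathfrak h)$ for the feature of its last state-action pair. Set

$$\lambda=2H\iota,\qquad L=H\log\big(d(5/\xi)^d\big)+3\iota,\qquad\beta'=3H\big(\sqrt L+\sqrt{\lambda d}\big).$$

Since $\log(1/\xi)=O(\iota)$, we have $\beta'=O(\sqrt{dH^3\iota})$. The algorithm distinguishes *main* episodes from *replay* episodes. Both count toward the regret.

> **Algorithm 2: Q/V iteration with replay.** Repeat the following *phase*.
>
> 1. For each $h\in[H]$, replay the policies of all earlier main episodes once, in their original order. From this pass keep only the step-$h$ features, rewards and next states $(\phi_i,r_i,s_i')$. Let $\Sigma_h=\lambda I+\sum_i\phi_i\phi_i^\top$.
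> 2. Set $\hat V_{H+1}(\mathfrak h,s)=G(\mathfrak h)$. For $h=H,\dots,1$ and certified $\mathfrak h$ of length $h$, use the data of pass $h$ to define
> $$\hat F_h(\mathfrak h)=\phi(\mathfrak h)^\top\Sigma_h^{-1}\sum_i\phi_i\big(r_i+\hat V_{h+1}(\mathfrak h,s_i')\big).$$
> Let $\hat Q_h(\mathfrak h)$ be $\hat F_h(\mathfrak h)+\beta'\|\phi(\mathfrak h)\|_{\Sigma_h^{-1}}$ clipped to $[0,2H]$. For certified $\mathfrak h$ of length $h-1$, let $\hat V_h(\mathfrak h,s)$ be the maximum of $\hat Q_h(\mathfrak h,s,a)$ over certified extensions. Let $\hat\pi$ be a greedy policy.
> 3. Let $A_h=\lambda I+\sum\phi_h\phi_h^\top$, summed over earlier main episodes, where $\phi_h$ is the step-$h$ feature. Play main episodes with $\hat\pi$ until their values of $Y=\sum_h\|\phi_h\|^2_{A_h^{-1}}$ sum to at least $1$.

Every certified history has a certified extension at every state, so $\hat\pi$ is well defined and certified. For the analysis, run the algorithm until it has played $K$ main episodes. The determinant argument of Appendix A.1 shows that there are at most $\min\{K,3dH\iota\}$ phases.

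**Step 1: one history.** Fix a phase and condition on its past. For a certified history of length $h$ ending in $(s,a)$, let

$$F_h(\mathfrak h)=r_h(s,a)+\sum_{s'}\mathbb P_h(s'|s,a)\hat V_{h+1}(\mathfrak h,s').$$

Call $\mathfrak h$ *bad* if $|\hat F_h(\mathfrak h)-F_h(\mathfrak h)|>\beta'\|\phi(\mathfrak h)\|_{\Sigma_h^{-1}}$.

The passes are independent, and $\hat V_{h+1}$ depends only on passes $h+1,\dots,H$. Condition on these passes and on the step-$h$ state-action pairs of pass $h$. The targets $r_i+\hat V_{h+1}(\mathfrak h,s_i')$ are then independent and lie in $[0,3H]$. Their means are $\langle\phi_i,u\rangle$, where

$$u=\theta_h+\sum_{s'}\mu_h(s')\hat V_{h+1}(\mathfrak h,s'),\qquad\|u\|_2\le3H\sqrt d.$$

Let $e_i$ be the centered targets and write $\phi=\phi(\mathfrak h)$. Since $F_h(\mathfrak h)=\langle\phi,u\rangle$,

$$\hat F_h(\mathfrak h)-F_h(\mathfrak h)=\sum_i(\phi^\top\Sigma_h^{-1}\phi_i)\,e_i-\lambda\phi^\top\Sigma_h^{-1}u.$$

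The last term is at most $3H\sqrt{\lambda d}\,\|\phi\|_{\Sigma_h^{-1}}$ in absolute value. Also $\sum_i(\phi^\top\Sigma_h^{-1}\phi_i)^2\le\|\phi\|^2_{\Sigma_h^{-1}}$. By Hoeffding's inequality, $\mathfrak h$ is bad with probability at most $2e^{-L}$.

**Step 2: all policies.** Give a history of length $h$ the weight

$$W(\mathfrak h)=\mathbb P_0(s_1)\prod_{j<h}\|\mu_j(s_{j+1})\|_1 .$$

Under any policy, the probability of $\mathfrak h$ is at most $W(\mathfrak h)$. Assumption 1 gives $\sum_s\|\mu_j(s)\|_1\le d$. So the certified histories have total weight at most $H\big(d(5/\xi)^d\big)^H$.

By Step 1, the expected weight of the bad histories is at most $2He^{-3\iota}\le e^{-\iota}/(HK)$. By Markov's inequality, their weight is at most $1/(HK)$, except with probability $e^{-\iota}$. On this event, every certified policy meets at most $1/(HK)$ bad histories in expectation. This includes policies that depend on the data.

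**Step 3: the gap of one phase.** For a certified policy $\pi$, let $J_h^\pi\in[0,2H]$ be its expected remaining reward plus bonus at step $h$. If $\mathfrak h$ is not bad, then

$$\min\{2H,F_h(\mathfrak h)\}\le\hat Q_h(\mathfrak h)\le F_h(\mathfrak h)+2\beta'\|\phi(\mathfrak h)\|_{\Sigma_h^{-1}}.$$

Let $\mathfrak h_h$ be the history through step $h$. The left inequality gives

$$\mathbb E^\pi(J_h^\pi-\hat V_h)_+\le\mathbb E^\pi(J^\pi_{h+1}-\hat V_{h+1})_++2H\Pr\nolimits^\pi(\mathfrak h_h\text{ is bad}).$$

The right inequality gives

$$\mathbb E^{\hat\pi}[\hat V_h-J_h^{\hat\pi}]\le\mathbb E^{\hat\pi}[\hat V_{h+1}-J^{\hat\pi}_{h+1}]+2\beta'\,\mathbb E^{\hat\pi}\|\phi_h\|_{\Sigma_h^{-1}}+2H\Pr\nolimits^{\hat\pi}(\mathfrak h_h\text{ is bad}).$$

Both differences vanish at $h=H+1$. Summing over $h$ and using Step 2,

$$J^*-J(\hat\pi)\le2\beta'\,\mathbb E^{\hat\pi}\sum_h\|\phi_h\|_{\Sigma_h^{-1}}+4/K. \tag{10}$$

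**Step 4: main episodes.** Let $M_h$ be the sum of $\mathbb E^{\pi}[\phi_h\phi_h^\top]$ over the policies of earlier main episodes. Apply Lemma 3 to the main episodes and to each pass. Since $\lambda\ge2\iota$,

$$A_h\preceq2(M_h+\lambda I)\preceq4\Sigma_h.$$

Hence the right side of (10) is at most $4\beta'\sqrt{H\,\mathbb E^{\hat\pi}Y}+4/K$.

Each $Y$ is at most $H/\lambda\le1$, so the values of $Y$ in one phase sum to at most $2$. By Lemma 3, their conditional means sum to at most $14dH\iota$ over all main episodes. By Cauchy–Schwarz, for every $n\le K$, the gaps $J^*-J(\pi)$ of the first $n$ main episodes sum to at most

$$20\beta'H\sqrt{d\iota n}. \tag{11}$$

**Step 5: all episodes.** Each pass, complete or not, plays an initial segment of the sequence of main policies. So the first $n$ episodes split into at most $1+3dH^2\iota$ such segments, of total length $n$. By (11) and Cauchy–Schwarz, their gaps sum to at most

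$$40\beta'dH^2\iota\sqrt n\le C\sqrt{d^3H^7\iota^3n}.$$

The total failure probability in Steps 2 and 4 is at most $(K+dH+dHK+1)e^{-\iota}\le\delta/(3K)$. $\blacksquare$

## C Lower bound proofs

### C.1 Common construction

Let $D=d-3\ge d/4$. The actions are pairs $a=(\alpha,u)\in[0,1]\times\{\pm1\}^D$, and the fallback has $\alpha=0$. The states are $\circ$, $\star$ and, for Theorem 3 only, $\dagger$. Their features are

$$\phi(\circ,a)=(1-\alpha,\alpha,0,\mathbf 0),\qquad\phi(\star,a)=\Big(1-\alpha,0,\frac\alpha{\sqrt2},\frac{\alpha u}{\sqrt{2D}}\Big),\qquad\phi(\dagger,a)=(1,0,0,\mathbf 0).$$

These have norm at most $1$ and satisfy Assumption 4.

For $v\in\{\pm1\}^D$, let $\operatorname{dist}(u,v)=\frac12-\frac{\langle u,v\rangle}{2D}$ be the fraction of differing signs. The coefficient vector

$$\big(b_0,\ b_1,\ \sqrt2(b_2+b_3/2),\ -b_3v/\sqrt{2D}\big)$$

represents the function that equals

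- $b_0(1-\alpha)+b_1\alpha$ at $\circ$,
- $b_0(1-\alpha)+\alpha\,(b_2+b_3\operatorname{dist}(u,v))$ at $\star$,
- $b_0$ at $\dagger$.

If $|b_0|$, $|b_1|$ and $|b_2|+|b_3|$ are at most $1$, this vector has norm at most $2\le\sqrt d$. All rewards, cost coordinates and transition probabilities below have this form. The transition vectors are nonnegative and sum to $(1,1,\sqrt2,\mathbf 0)$. Thus Assumption 1 holds.

In both constructions the instances are indexed by hidden signs. Each sign affects only one scalar measurement, taken at $\star$ at one step, with noise $N(0,\sigma^2)$. Flipping the sign changes the mean of this measurement by at most $w/D$. The measurement is taken with probability at most $q$ in each episode. Let $X_k\in[0,1]$ be the fraction of hidden signs that $\pi_k$ gets wrong in its planned actions at $\star$.

**Lemma 4.** If $w\le\sigma D/(2\sqrt{qK})$, then $\mathbb E\sum_kX_k\ge3K/8$ for some choice of the hidden signs.

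*Proof.* This is Assouad's argument. By the chain rule, flipping one sign changes the law of the whole interaction by a Kullback–Leibler divergence of at most $qKw^2/(2\sigma^2D^2)\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Under uniformly random signs, each $\pi_k$ therefore gets each sign wrong with probability at least $3/8$. $\blacksquare$

### C.2 Proof of Theorem 2

Assume $\Psi>0$. Let $t$ attain the maximum in (1), and let $(h,x,y)$ attain $\rho(t)$.

**The price of making room.** For $b\ge0$, define

$$f(b)=\min\Big\{\sum_{j<h}(1-\alpha_j)\ :\ \alpha_j\in[0,1],\ \ \sum_{j<h}\alpha_jE_jx_j+bE_hy\in\mathcal C\Big\},$$

with $\min\emptyset=\infty$. This function is nonnegative, convex and lower semicontinuous, and $f(0)=0$. Hence $f(b)/b$ is nondecreasing. Taking $\alpha_j=1-b/\Delta$ shows that $f(b)\le Hb/\Delta$ for $b\le\Delta$.

If $(\alpha_j)$ is feasible for $b=t$, subadditivity gives

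$$1+\rho(t)=\|x+tE_hy\|_{\mathcal C}\le1+\chi\sum_{j<h}(1-\alpha_j).$$

So $f(t)\ge\rho(t)/\chi$. Now put

$$\bar f=\min\{f(t),1/4\}\ge\frac{\bar\rho(t)}{4\chi},\qquad g=\max\{b\le t:f(b)\le\bar f\}>0.$$

We claim that

$$f(g)\le\bar f,\qquad\text{and}\qquad f(b)\ge\bar f\,b/g\ \text{ for }b>g. \tag{12}$$

The first inequality holds by definition. If $f(t)\le1/4$, then $g=t$ and $f(g)=\bar f$, and the second follows from the monotonicity of $f(b)/b$. Otherwise $g<t$. Every $b'\in(g,\min\{b,t\})$ then has $f(b')>\bar f$, so $f(b)\ge\bar fb/b'$. Let $b'\downarrow g$.

**The instance.** Put $q=4\bar f\le1$ and $w=\min\{g,\ \sigma D/(2\sqrt{qK})\}$. At step $h$ the state is $\star$ with probability $q$, regardless of the actions. In all other cases the state is $\circ$.

- At a step $j<h$, in state $\circ$, the reward is $\alpha$ and the cost is $\alpha x_j$.
- At step $h$, in state $\star$, the reward is $\alpha$ and the cost is $\alpha\,(g+w\operatorname{dist}(u,v))\,y$, where $v\in\{\pm1\}^D$ is hidden. The measurement noise is $y$ times an independent $N(0,\sigma^2)$ variable.
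- All other rewards, costs and noises are zero.

The costs lie in $[-1,1]^m$ because $g+w\le2t\le1$. Nothing observed before step $h$ depends on $v$, so reacting to measurements within an episode would not help the learner.

**The regret of one episode.** Let $\pi_k$ use the factors $\alpha_j$ at steps $j<h$ and the action $(\alpha,u)$ at $\star$. Put $X_k=\operatorname{dist}(u,v)$ and $b=\alpha(g+wX_k)$. The value of $\pi_k$ is $\sum_{j<h}\alpha_j+q\alpha$. If $\pi_k$ is safe, this is at most $h-1-f(b)+q\alpha$.

Policies that use $u=v$ show that

$$V^*\ge h-1-f(b')+qb'/g\qquad\text{for all }b'\in[0,g]. \tag{13}$$

We claim that a safe $\pi_k$ has regret at least $\bar fwX_k/g$. Note that this quantity is at most $\bar f$. There are three cases.

1. If $\alpha\le1/2$, take $b'=g$ in (13). The regret is at least $q-\bar f-q/2=\bar f$.
2. If $\alpha>1/2$ and $b\le g$, take $b'=b$. The regret is at least $q\alpha wX_k/g\ge\bar fwX_k/g$.
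3. If $b>g$, take $b'=g$. By (12), the regret is at least $q(1-\alpha)+\bar f(b-g)/g$. Since $b-g\ge wX_k-2g(1-\alpha)$ and $q=4\bar f$, this is at least $\bar fwX_k/g$.

Every policy, safe or not, has value at most $h-1+q$, and hence regret at least $-\bar f$. Let $U$ be the number of $k$ for which $\pi_k$ is unsafe. Summing over episodes,

$$R_K\ge\Lambda\bar X-\frac q2\,U,\qquad\text{where }\ \bar X=\frac1K\sum_kX_k,\quad\Lambda=\frac{K\bar fw}g. \tag{14}$$

Using $g\le t$, $D\ge d/4$ and $\chi\ge1$,

$$\Lambda=\min\Big\{K\bar f,\ \frac{\sigma D\sqrt{K\bar f}}{4g}\Big\}\ge\frac\Psi{32\chi}.$$

**Conclusion.** Choose $v$ by Lemma 4. An unsafe policy violates the constraint whenever $\star$ occurs, because the other possible cost sequence is a prefix of that one. Hence $\mathbb EN_K\ge q\,\mathbb EU$, and (14) gives

$$\mathbb E[R_K+N_K]\ge3\Lambda/8\ge\Psi/(100\chi).$$

For the second claim, $\mathbb E\bar X\ge3/8$ and $\bar X\le1$ imply $\Pr(\bar X\ge1/8)\ge2/7$. Also,

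$$\Pr\big(U\ge\lceil3/q\rceil,\ N_K=0\big)\le(1-q)^{\lceil3/q\rceil}\le e^{-3}.$$

So with probability at least $2/7-1/10-e^{-3}>1/8$, we have both $\bar X\ge1/8$ and $U\le3/q$. On this event, (14) gives $R_K\ge\Lambda/8-3/2$. $\blacksquare$

### C.3 Proof of Theorem 3

Let $n=\lfloor H/3\rfloor\ge H/5$, and put

$$q=\min\Big\{1,\ \Big(\frac{\sigma Dn^2}{4\tau\sqrt K}\Big)^{2/3}\Big\},\qquad w=\frac{2\tau q}{n^2}.$$

Then $w\le1/2$ and $w\le\sigma D/(2\sqrt{qK})$.

**The instance.** Each episode starts at $\circ$. From $\circ$ or $\star$, the action $(\alpha,u)$ keeps the state with probability $\alpha$, and otherwise leads to the absorbing state $\dagger$. There is one exception: an agent that survives step $n$ at $\circ$ moves to $\star$ with conditional probability $q$.

- At steps $1,\dots,n$, the cost at $\circ$ is $\alpha\tau/n$.
- At steps $j=n+1,\dots,2n$, the cost at $\star$ is $\alpha w\operatorname{dist}(u,v_j)$, where $v_j\in\{\pm1\}^D$ is hidden. It is measured with $N(0,\sigma^2)$ noise.
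- At steps $2n+1,\dots,3n$, the reward at $\circ$ and at $\star$ is $\alpha$.
- All other rewards, costs and noises are zero.

Playing $\alpha=1$ and $u=v_j$ is safe. So $V^*=n$, and no policy has negative regret.

**The regret of one episode.** Let $(\alpha_j,u_j)_{j\le2n}$ be the actions of $\pi_k$ along the sequence of $n$ states $\circ$ followed by $n$ states $\star$. Put

$$P_1=\prod_{j\le n}\alpha_j,\qquad P_2=\prod_{n<j\le2n}\alpha_j,\qquad X_k=\frac1n\sum_{n<j\le2n}\operatorname{dist}(u_j,v_j).$$

The value of $\pi_k$ is at most $nP_1(1-q+qP_2)$. Its regret is therefore at least $n\max\{1-P_1,\ q(1-P_2)\}$. If $\min\{P_1,P_2\}\le1/2$, this is at least $nq/2$.

Otherwise, every $\alpha_j>1/2$, and the sequence occurs with probability at least $q/4$. With $S=\sum_{j\le n}(1-\alpha_j)$, its total cost is at least

$$\tau-\frac{\tau S}n+\frac{nwX_k}2=\tau+\frac\tau n\,(qX_k-S).$$

If $S<qX_k$, the episode is unsafe with probability at least $q/4$. If $S\ge qX_k$, then $1-P_1\ge1-e^{-qX_k}\ge qX_k/2$.

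In all cases, the regret of $\pi_k$ plus $H$ times its violation probability is at least $nqX_k/2$. By Lemma 4, for some choice of the signs,

$$\mathbb E[R_K+HN_K]\ge\frac3{16}\,nqK=\frac3{16}\min\Big\{nK,\ n^{7/3}\Big(\frac{\sigma DK}{4\tau}\Big)^{2/3}\Big\}.\qquad\blacksquare$$

## D Tractability for finite star convex sets

Let $m=1$, and let $\mathcal C$ be an $\ell_p$ ball of radius $\tau\le1$ with $p<\infty$. For $p=1$ and nonnegative costs, this is a budget. Suppose, as in the implementation of [3], that each $\mathcal D(s)$ is a union of at most $n$ segments starting at the fallback feature.

To build $\mathcal G(s)$, take points at spacing $\xi$ along the segments. Then keep a maximal $\xi/2$-separated subset that contains the fallback. This is a valid net of size $O(n/\xi)$.

With $\eta$ as in Appendix A.2, make two changes to the algorithm.

1. Round each $(|\hat c_h|+w_h)^p$ up to a multiple of $\eta\tau^p/(4H)$. Certify a history if these numbers sum to at most $\tau^p$.
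2. Round each $\kappa w_h^2$ in (3) up to a multiple of $1/K$.

Certified histories are still safe on $\mathcal E$, and they can still be extended by the fallback. The policies built in Appendix A.2 remain certified, because their boxes have gauge at most $1-\eta/4$. The bonus does not decrease, and it grows by at most $H/K$ per episode. Theorem 1 therefore continues to hold.

The past now enters Algorithm 2 only through two rounded running sums, the second capped at $H$. Together they take $O((1+H/\eta)HK)$ values. The recursion is needed only at the replayed states and at the current state. Hence PSLUCB uses a number of arithmetic operations that is polynomial in $d$, $H$, $K$, $n$ and $1/\sigma$.
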